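# Minimax Regret for Reinforcement Learning with Approximate Dynamics Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate model of a system can replace exploration, but planning tends to compound its errors. We determine the price of these errors for episodic systems $S_{h+1}=f(S_h,A_h)+W_h$, where the disturbance laws are unknown and $f$ is known to within $\zeta/2$. For horizon $H$, $T$ total steps, and $L$-Lipschitz optimal value functions, Alharbi, Roozbehani, and Dahleh proved a regret bound of $\tilde{\mathcal O}(\sqrt{H^6T}+L\zeta HT)$. We give an efficient algorithm with regret $\tilde{\mathcal O}(\sqrt{H^2T})+2L\zeta T$ under the same assumptions. On large state spaces, the first term is minimax optimal up to logarithms, and the coefficient $2$ cannot be lowered below $1$. The earlier algorithm provably suffers the extra factor $H$ in its linear term. We attain the optimal rate even when $L$ and $\zeta$ are unknown. Finally, with $S$ states, $A$ actions, and disturbances bounded by $W$, the linear term can be replaced by $\tilde{\mathcal O}(H^2SAW)$, even if nothing is known about $f$.

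| Knowledge of $f$ | Result | Regret, omitting logarithms |
|---|---|---|
| Exact | ExAVI (Maran et al. 2026) | $\sqrt{H^3WT}+H^3W^2$ |
| Approximate | UCB-f (Alharbi et al. 2023) | $\sqrt{H^6T}+L\zeta HT$ |
| Approximate | **Theorem 1** | $\sqrt{H^2T}+L\zeta T$ |
| Approximate | **Theorem 3** (lower bound, large $S$) | $\min\{T,\sqrt{H^2T}+L\zeta T\}$ |
| None | MVP (Zhang et al. 2024) | $\sqrt{H^2SAT}$ |
| None | **Theorem 6** | $\sqrt{H^2T}+H^2SAW$ |

*Table 1: Regret bounds for the additive disturbance model. The first row takes the disturbance as the exogenous state.*

## 1 Introduction

**Motivations.** When the deterministic part of a system is known, each transition reveals a disturbance that can be replayed at every state and action. Alharbi et al. (2023) used this observation to obtain regret with only logarithmic dependence on $S$ and $A$. They also allowed the model to be inexact. In their bound, however, an error worth $L\zeta$ in one step costs $L\zeta H^2$ per episode, so the guarantee is vacuous once $L\zeta$ reaches $1/H$. This leads to the question:

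> *What is the smallest regret achievable with an inexact model, and for how long must a learner pay for the inexactness?*

**Systems of Interest.** We work with Markov decision processes (MDPs) that have known rewards and transitions
$$S_{h+1}=f(S_h,A_h)+W_h. \tag{1}$$
The law of $W_h$ is unknown and may vary with $h$. The learner holds a function $\hat f$ with $\|\hat f-f\|_\infty\le\zeta/2$. Inventory control with unknown seasonal demand and an imprecise replenishment model is one example.

Two difficulties arise when $\zeta>0$. First, the disturbances are not observed. The learner sees residuals whose errors depend on its own trajectory. Second, only the true optimal value functions are assumed Lipschitz. Values computed from $\hat f$ may be much rougher.

**Contributions.**

- We prove a regret bound of $\tilde{\mathcal O}(\sqrt{H^2T})+2L\zeta T$ for every $T$. This improves the two terms in the main theorem of Alharbi et al. by factors of $H^2$ and $H$, and the algorithm uses less time and memory.
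- We prove matching lower bounds for both terms within the model (1).
- We exhibit a six-state MDP on which their algorithm, UCB-f, has regret $\Omega(L\zeta HT)$. No sharper analysis of UCB-f could give our bound.
- We obtain the optimal rate in expectation without knowing $L$ or $\zeta$.
- We show that the linear term is transient. Expected regret $\tilde{\mathcal O}(\sqrt{H^2T}+H^2SAW)$ is achievable without $\hat f$ and without a Lipschitz assumption.

## 2 Related Literature

**RL without Structure.** For general episodic MDPs, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{H^2SAT}\})$ (Azar et al. 2017; Zhang et al. 2024). The sharp horizon dependence comes from the law of total variance (Azar et al. 2013). The quadratic transform in our proofs is a form of that argument. Theorem 6 uses optimistic value iteration in the manner of Azar et al. (2017). Pooling samples among pairs with equivalent transition laws was studied by M. Asadi et al. (2019).

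**RL with Exogenous Inputs.** Wan et al. (2024) assume an exact system function. For a time-homogeneous input law of effective dimension $r$, they obtain regret $\tilde\Theta(H\sqrt{rK})$ over $K$ episodes when inputs are observed, and $\tilde\Theta(Hr\sqrt K)$ otherwise. Maran et al. (2026) and Liang et al. (2026) show that observed exogenous dynamics can be learned without exploration bonuses. Pla et al. (2026) give minimax PAC bounds for exogenous contexts. Our focus is the error $\zeta>0$ in (1). To our knowledge, the bound of Alharbi et al. has remained the best one for this case that is polylogarithmic in $S$ and $A$.

**Planning with an Approximate Model.** Acting greedily on approximate values can cost an extra horizon factor (Singh and Yee 1994). K. Asadi et al. (2018) and Zhou et al. (2024) control Wasserstein model errors through Lipschitz regularity of models or value functions.

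We enforce that regularity with the classical Lipschitz envelope (McShane 1934). The same operation is used to interpolate optimistic values in metric spaces (Yang et al. 2019; Domingues et al. 2021). It is also the dual form of a Wasserstein penalty (Sinha et al. 2018), and Wang and Blanchet (2026) show that Wasserstein robustness regularizes value functions. To handle dependent residuals, we use algorithmic stability (Bousquet and Elisseeff 2002; Feldman and Vondrák 2019), through an inequality of Bousquet et al. (2020).

## 3 Preliminaries

The state space $\mathcal S$ is an interval of $S$ integers, and the action set $\mathcal A$ has $A$ elements. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known. The disturbances $W_h\sim\nu_h$ take values in $\{0,\dots,W\}$, and $f(s,a)+w\in\mathcal S$ for every $w$ in this range. Initial states have law $\mu$. All disturbances and initial states are independent.

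For $V:\mathcal S\to\mathbb R$, let $\mathbb P_hV(s,a)$ and $\mathbb V_hV(s,a)$ be the mean and variance of $V(f(s,a)+W_h)$. The Bellman equations are
$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\quad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star,\quad V_h^\star=\max_aQ_h^\star(\cdot,a).$$
All value functions vanish at step $H+1$. A learner that plays $\pi^k$ in episode $k$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k),\qquad T=HK.$$

The learner is given $\hat f:\mathcal S\times\mathcal A\to\mathcal S$. As in Alharbi et al., we assume
$$\|\hat f-f\|_\infty\le\zeta/2,\qquad |V_h^\star(s)-V_h^\star(s')|\le L|s-s'|\quad\text{for all }h,s,s'. \tag{2}$$
Since $f$ and $\hat f$ take values in $\mathcal S$, we may take $\zeta$ to be an even integer at most $2S$.

We extend functions on $\mathcal S$ to $\mathbb Z$ by moving the argument to the nearest state. This preserves ranges and Lipschitz constants. The notation $\tilde{\mathcal O}$ hides powers of $\log(SAT/p)$, where $p$ is the failure probability.

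## 4 Main Results

### 4.1 Algorithm

A transition yields the residual
$$\hat w_h^i=s_{h+1}^i-\hat f(s_h^i,a_h^i)=w_h^i+(f-\hat f)(s_h^i,a_h^i). \tag{3}$$
The simulated successor $\hat f(s,a)+\hat w_h^i$ is therefore within $\zeta$ of $f(s,a)+w_h^i$. This displacement costs at most $L\zeta$ if the function being evaluated is $L$-Lipschitz. Ordinary value iteration can lose that property, because it may accumulate very different errors at neighboring states. We restore it after every backup with the envelope
$$\Lambda u(s)=\min_{y\in\mathcal S}\{u(y)+L|s-y|\}.$$

> **Algorithm 1 (Envelope-f).**
>
> **Plan.** Given the residuals of $n$ episodes, set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute:
> 1. $\hat Q_h(s,a)=r_h(s,a)+\frac1n\sum_{i=1}^n\hat V_{h+1}\big(\hat f(s,a)+\hat w_h^i\big)$;
> 2. $\hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a)$;
> 3. $\hat V_h=\Lambda\big[\max_a\hat Q_h(\cdot,a)\big]$.
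>
> **Interact.** Epoch $j$ consists of episodes $2^j,\dots,2^{j+1}-1$. In epoch $0$, play any deterministic policy. In epoch $j\ge1$, play the policy $\hat\pi$ that Plan computes from epoch $j-1$.

The algorithm uses $L$, but not $\zeta$, $K$, or $p$. It stores one residual histogram per step, and two sweeps over $\mathcal S$ compute $\Lambda u$. It runs in $\mathcal O(ST+SAH\log K)$ time with $\mathcal O(SH)$ memory beyond its input. UCB-f uses $\mathcal O(SAT)$ time and $\mathcal O(SAH)$ memory.

### 4.2 Sample Complexity

**Theorem 1.** *Assume (2). Let $p\in(0,1)$ and $\iota=\log(8SHK/p)\log_2(2K)$. With probability at least $1-p$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le 84\sqrt{H^2T\iota}+2L\zeta T.$$

Theorem 1 follows from a guarantee for a single call to Plan.

**Theorem 2.** *Assume (2). Run Plan on $n$ episodes generated by any sequence of deterministic policies fixed in advance. Let $\delta\in(0,1)$ and $\iota_n=\log(8SH/\delta)\log_2(2n)$. With probability at least $1-\delta$, for all $s$,*
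$$V_1^\star(s)-V_1^{\hat\pi}(s)\le21\sqrt{H^3\iota_n/n}+2L\zeta H.$$

Thus $\tilde{\mathcal O}(H^3/\epsilon^2)$ episodes suffice for suboptimality $\epsilon+2L\zeta H$. The guarantee for UCB-f requires $\tilde{\mathcal O}(H^7/\epsilon^2)$ episodes for suboptimality $\epsilon+\mathcal O(L\zeta H^2)$.

Both terms in Theorem 1 are necessary.

**Theorem 3.** *Let $H,A\ge2$, $K\ge1$, and $L>0$, and let $\zeta\ge0$ be even. Fix any learner.*

*(a) If $S\ge6H\lceil\sqrt H/L\rceil$, some instance satisfying (2), with $\hat f=f$, has*
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac1{768}\min\{T,\sqrt{H^2T}\}.$$

*(b) If $S\ge2\zeta>0$, some instance satisfying (2) has*
$$\mathbb E\,\mathrm{Regret}(K)\ge\Big(1-\frac1H\Big)\Big(1-\frac1A-\frac{4\zeta T}{SA}\Big)\min\{L\zeta,1\}\,T,$$
*even if the disturbance laws are known.*

When $S$ meets both conditions and $SA\ge16\zeta T$, the minimax regret is therefore
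$$\tilde\Theta\big(\min\{T,\ \sqrt{H^2T}+L\zeta T\}\big).$$
Taking $H$ and $A$ large in (b) shows that the coefficient $2$ in Theorem 1 cannot be replaced by a number below $1$.

The earlier algorithm does not attain this rate.

**Theorem 4.** *For every $H\ge4$ and $0<L\le1/H$, there is an instance satisfying (2), with $S=6$, $A=2$, and $\zeta=2$, on which UCB-f with its prescribed bonuses almost surely has*
$$\liminf_{K\to\infty}\frac{\mathrm{Regret}(K)}{T}\ge\frac{L\zeta H}{64}.$$

At $L=1/H$, UCB-f asymptotically loses at least $1/32$ per step, whereas Algorithm 1 loses at most $4/H$.

The one tuning parameter of Algorithm 1 can be removed.

**Theorem 5.** *There is a polynomial-time algorithm, given $K$ but neither $L$ nor $\zeta$, such that under (2),*
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde{\mathcal O}(\sqrt{H^2T})+4L\zeta T.$$

Theorem 3(b) forces a linear term while $T\lesssim SA/\zeta$. Over long runs, a learner can instead recover the dynamics from data.

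**Theorem 6.** *There is a polynomial-time algorithm, given $K$ and $W\ge1$ but no information about $f$, such that on every system (1),*
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde{\mathcal O}\big(\sqrt{H^2T}+H^2SAW\big).$$

The leading term matches Theorem 3(a), whose instances have known $f$ and a size independent of $K$. So the additive structure alone removes polynomial dependence on $S$ and $A$ from the $\sqrt T$ term.

## 5 Proofs Sketch

We outline the proof of Theorem 2. The appendices prove all six theorems in full.

### 5.1 Two Comparisons

We show that $\hat V$ is not much smaller than $V^\star$, and that $V^{\hat\pi}$ is not much smaller than $\hat V$. The first comparison survives the envelope because $\Lambda$ preserves Lipschitz lower bounds. The second uses the fact that $\hat V$ is itself Lipschitz. Each comparison pays $L\zeta$ once per step.

### 5.2 Absorbing the Variance

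The envelope passes errors between states, which obstructs the usual summation of variances along a trajectory. We instead compare values through the transform
$$g(v)=(1-2\eta H)v+\eta v^2,\qquad 0<\eta\le\frac1{2H}. \tag{4}$$
Its Jensen gap is exactly $\eta$ times the variance, which cancels the variance term in Bernstein's inequality. Also, $g$ is $1$-Lipschitz on $[0,H]$, so $g\circ V_h^\star$ remains $L$-Lipschitz. The remaining statistical error is of order $\eta H^2+H\iota_n/(\eta n)$.

### 5.3 Dependence Between Steps

When $\zeta=0$, the function $\hat V_{h+1}$ is independent of the disturbances at step $h$. This fails when $\zeta>0$, since $w_h^i$ influences which model errors enter later residuals. However, changing $w_h^i$ moves only one residual per later step, each by at most $\zeta$. Because of the envelope, $\hat V_{h+1}$ then moves by at most $HL\zeta/n$. This stability substitutes for independence.

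## 6 Discussion

**Noise in the Model.** The proof of Theorem 2 uses only the bound $\max(f-\hat f)-\min(f-\hat f)\le\zeta$. Constant offsets are therefore free, as Alharbi et al. observed for UCB-f.

**Online Estimators.** Suppose that an estimate $\hat f_i$ with $\|\hat f_i-f\|_\infty=\mathcal O(\sqrt{d/i})$ is available before episode $i$. Freeze it at the start of each epoch, and use it for that epoch's residuals and the subsequent call to Plan. Theorem 2 applies conditionally on the past with $\zeta=\mathcal O(\sqrt{d/n})$. Summing over epochs gives regret $\tilde{\mathcal O}(\sqrt{H^2T}+L\sqrt{HdT})$, which improves Theorem 3 of Alharbi et al. as well.

**Limitations.** We do not determine the minimax regret between the regimes $T\lesssim SA/\zeta$ and $T\gtrsim(HSAW)^2$. In particular, we do not claim that the term $H^2SAW$ is optimal. Our algorithms perform value iteration on stored samples, and we leave open whether incremental Q-learning can attain Theorem 1.

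## 7 Conclusion

On large state spaces, the minimax regret with an approximate additive model is $\sqrt{H^2T}+L\zeta T$, up to logarithms and the trivial cap $T$. Value iteration on residuals attains this rate when each iterate is replaced by its Lipschitz envelope. Over long runs, the linear term can be eliminated while keeping the optimal leading term.

## Appendix A: Properties of $\Lambda$ and $g$

**Lemma 1.** *For $u,v:\mathcal S\to\mathbb R$:*

1. *$\Lambda u$ is $L$-Lipschitz and $\Lambda u\le u$.*
2. *If $v$ is $L$-Lipschitz and $v\le u$, then $v\le\Lambda u$.*
3. *$\|\Lambda u-\Lambda v\|_\infty\le\|u-v\|_\infty$.*

*Proof.* A minimum of $L$-Lipschitz functions is $L$-Lipschitz, and the choice $y=s$ gives $\Lambda u\le u$. For (2), note that $v(s)\le v(y)+L|s-y|\le u(y)+L|s-y|$ for every $y$. For (3), corresponding terms of the two minima differ by at most $\|u-v\|_\infty$. ∎

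By induction, each $\hat V_h$ is $L$-Lipschitz and takes values in $[0,H+1-h]$.

**Lemma 2.** *On $[0,H]$, the function (4) satisfies:*

1. *$0\le1-2\eta H\le g'\le1$. In particular, if $u\le v+t$ with $t\ge0$, then $g(u)\le g(v)+t$.*
2. *$\max\{0,v-\eta H^2\}\le g(v)\le v$.*
3. *For $V:\mathcal S\to[0,H]$, we have $\mathbb P_hg(V)=g(\mathbb P_hV)+\eta\mathbb V_hV$ and $\mathbb V_hg(V)\le\mathbb V_hV$.*

*Proof.* Differentiation gives (1). Part (2) follows from $g(0)=0$ and $v-g(v)=\eta v(2H-v)$. The identity in (3) follows by expanding the square. The inequality holds because a $1$-Lipschitz map cannot increase variance. ∎

We use the following form of Bernstein's inequality. Let $X_1,\dots,X_n\in[0,H]$ be i.i.d., and let $0<\eta\le1/H$. For either choice of sign, with probability at least $1-e^{-\ell}$,
$$\pm\Big(\frac1n\sum_iX_i-\mathbb EX_1\Big)\le\eta\operatorname{Var}(X_1)+\frac{\ell}{\eta n}. \tag{5}$$
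This follows from Markov's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$.

We also use the main moment bound of Bousquet et al. (2020), in the case $M=0$ of their statement.

**Lemma 3 (Bousquet, Klochkov, and Zhivotovskiy).** *Let $Z_1,\dots,Z_n$ be independent. Suppose that each $G_i=G_i(Z)$ satisfies $\mathbb E[G_i\mid Z_i]=0$ and $\mathbb E[G_i\mid (Z_j)_{j\ne i}]=0$. Suppose also that changing one coordinate $j\ne i$ changes $G_i$ by at most $\gamma$. Then, for every $q\ge2$,*
$$\Big\|\sum_iG_i\Big\|_{L^q}\le12\sqrt2\,qn\gamma\lceil\log_2n\rceil.$$

## Appendix B: Sample Complexity Proofs

### B.1 Notations

In the setting of Theorem 2, define
$$\hat{\mathbb P}_hV(s,a)=\frac1n\sum_iV\big(\hat f(s,a)+\hat w_h^i\big),\qquad\tilde{\mathbb P}_hV(s,a)=\frac1n\sum_iV\big(f(s,a)+w_h^i\big).$$
By (3), every $L$-Lipschitz function $V$ satisfies
$$\|\hat{\mathbb P}_hV-\tilde{\mathbb P}_hV\|_\infty\le L\zeta. \tag{6}$$
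Set
$$\ell=\log(8SH/\delta)\ge2,\qquad\eta=5\sqrt{\frac{\iota_n}{Hn}},\qquad b=\frac{\iota_n}{\eta n}.$$
If $\eta>1/(2H)$ or $L\zeta>1$, the bound in Theorem 2 exceeds $H$ and holds trivially. We therefore assume $\eta\le1/(2H)$ and $L\zeta\le1$.

### B.2 Concentration

**Lemma 4.** *With probability at least $1-\delta$, the following hold at every $(s,a,h)$:*
$$(\mathbb P_h-\tilde{\mathbb P}_h)g(V_{h+1}^\star)\le\eta\mathbb V_hV_{h+1}^\star+b, \tag{7}$$
$$(\tilde{\mathbb P}_h-\mathbb P_h)\hat V_{h+1}\le\eta\mathbb V_h\hat V_{h+1}+50b. \tag{8}$$

*Proof.* Fix $h$. Both inequalities depend on $(s,a)$ only through $x=f(s,a)$, which takes at most $S$ values. By (5) and Lemma 2(3), inequality (7) holds for all $x$ except with probability $Se^{-\ell}$.

For (8), condition on all initial states and on all disturbances at steps other than $h$. The remaining randomness is the i.i.d. vector $Z=(w_h^1,\dots,w_h^n)$, and $\hat V_{h+1}$ is a function of $Z$.

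*Stability.* The policies are fixed, so changing $Z_i$ affects only episode $i$. By (3), each residual of that episode at a step $t>h$ changes by at most $\zeta$. Let $\hat V_t'$ denote the values computed after the change. The Lipschitz property and Lemma 1(3) give
$$\|\hat V_t-\hat V_t'\|_\infty\le\|\hat V_{t+1}-\hat V_{t+1}'\|_\infty+L\zeta/n\qquad(t>h).$$
Hence $\hat V_{h+1}$ changes by at most $\beta:=H/n$ in sup norm. Write $\hat V_{h+1}=\bar V+D$, where $\bar V=\mathbb E_Z\hat V_{h+1}$.

*The fixed part.* McDiarmid's inequality gives $\|D\|_\infty^2\le n\beta^2\ell/2$, except with probability $2Se^{-\ell}$. Also $\mathbb V_h\bar V\le2\mathbb V_h\hat V_{h+1}+2\|D\|_\infty^2$. Apply (5) to $\bar V$ with parameter $\eta/2$, and use $\eta n\beta\le1/2$. Except with further probability $Se^{-\ell}$, for all $x$,
$$(\tilde{\mathbb P}_h-\mathbb P_h)\bar V\le\eta\mathbb V_h\hat V_{h+1}+\frac{\beta\ell}4+\frac{2\ell}{\eta n}. \tag{9}$$

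*The fluctuation.* Let $D^i=\mathbb E_{Z_i}D$, so that $\|D-D^i\|_\infty\le\beta$. Define
$$G_i=D^i(x+Z_i)-\mathbb E_{w\sim\nu_h}D^i(x+w).$$
The function $D^i$ does not depend on $Z_i$, and it has mean zero at every state. Both conditional means in Lemma 3 therefore vanish. Changing $Z_j$ for $j\ne i$ changes $G_i$ by at most $2\beta$.

Apply Lemma 3 with $q=\ell$, followed by Markov's inequality. Except with probability $Se^{-\ell}$, for all $x$,
$$(\tilde{\mathbb P}_h-\mathbb P_h)D\le2\beta+\frac1n\sum_iG_i\le2\beta+24\sqrt2\,e\,\beta\ell\lceil\log_2n\rceil\le94\beta\iota_n. \tag{10}$$

Add (9) and (10). Since $\beta\le1/(2\eta n)$, the terms other than the variance total at most $95\beta\iota_n+2b\le50b$. Summing over $h$, the failure probability is at most $5SHe^{-\ell}\le\delta$. ∎

### B.3 The Two Comparisons

**Lemma 5.** *On the event of Lemma 4, for every $h$ and at every state,*
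$$\hat V_h\ge g(V_h^\star)-(H+1-h)(b+L\zeta), \tag{11}$$
$$V_h^{\hat\pi}\ge g(\hat V_h)-(H+1-h)(50b+L\zeta). \tag{12}$$

*Proof.* Both claims hold at $H+1$. We use backward induction.

The function $g(V_{h+1}^\star)$ is $L$-Lipschitz. By (6), (7), and Lemma 2,
$$r_h+\hat{\mathbb P}_hg(V_{h+1}^\star)\ge r_h+g(\mathbb P_hV_{h+1}^\star)-b-L\zeta\ge g(Q_h^\star)-b-L\zeta.$$
The induction hypothesis and the monotonicity of $g$ now give
$$\max_a\hat Q_h(\cdot,a)\ge g(V_h^\star)-(H+1-h)(b+L\zeta).$$
The right side is $L$-Lipschitz, so Lemma 1(2) proves (11).

For (12), evaluate all operators at $(s,\hat\pi_h(s))$. Lemma 1(1), (6), and (8) give
$$\hat V_h(s)\le r_h+\hat{\mathbb P}_h\hat V_{h+1}\le\mathbb P_h\hat V_{h+1}+\big(r_h+\eta\mathbb V_h\hat V_{h+1}+50b+L\zeta\big).$$
The term in parentheses is nonnegative. By parts (1) and (3) of Lemma 2,
$$g(\hat V_h(s))\le r_h+\mathbb P_hg(\hat V_{h+1})+50b+L\zeta.$$
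The induction hypothesis and the Bellman equation for $\hat\pi$ prove (12). ∎

### B.4 Proofs of Theorems 1, 2, and 5

**Theorem 2.** Combine (11) and (12) at $h=1$, and use Lemma 2(2) twice:
$$V_1^\star-V_1^{\hat\pi}\le2\eta H^2+51Hb+2L\zeta H\le21\sqrt{H^3\iota_n/n}+2L\zeta H.\qquad∎$$

**Theorem 1.** Conditionally on the history before an epoch, the policy for that epoch is fixed. Apply Theorem 2 to each completed epoch with $\delta=p/K$, and take a union bound.

The policy in episode $k\ge2$ is computed from $n>k/4$ episodes. Its suboptimality is thus at most $42\sqrt{H^3\iota/k}+2L\zeta H$. This bound is trivial for $k=1$. Summing with $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ proves the theorem. ∎

**Theorem 5.** Consider the grid of values $H2^{-i}$ for $0\le i\le\lceil\log_2(SHT)\rceil$, and let $J$ be its size. Every $V_h^\star$ is $H$-Lipschitz. Hence the grid contains a valid Lipschitz constant $\lambda\le2L+1/(ST)$.

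Let epoch $j$ now consist of two halves of $2^j$ episodes each. Epoch $0$ uses any fixed policy. In epoch $j\ge1$:

1. Run Plan, once for each grid value, on the second half of epoch $j-1$. This gives $J$ candidate policies.
2. In the first half, choose among the candidates with Exp3, using the episode return divided by $H$ as the payoff.
3. In the second half, repeat the sequence of policies played in the first half.

The policies in a second half are fixed before that half begins, so Theorem 2 applies. Take $\delta=1/T$. The best candidate under $\mu$ then has expected suboptimality at most $\tilde{\mathcal O}(\sqrt{H^3/2^j})+2\lambda\zeta H+H/T$.

Over $N$ rounds with $J$ arms and payoffs in $[0,1]$, Exp3 has expected regret $\mathcal O(\sqrt{NJ\log J})$ (Auer et al. 2002). The first half therefore loses $\mathcal O(H\sqrt{2^jJ\log J})$ in expectation relative to the best candidate. The second half has the same expected loss. The expected loss of each episode is nonnegative, so the bound also covers a truncated final epoch.

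Summing over epochs gives $\tilde{\mathcal O}(\sqrt{H^3K})+2\lambda\zeta T$. Since $\zeta\le2S$, we have $2\lambda\zeta T\le4L\zeta T+4$. ∎

## Appendix C: Lower Bound Proofs

Telescoping the Bellman equations shows that expected regret equals the expected sum of the gaps $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$ over all steps. In Sections C.1 and C.2 we bound this sum under a random instance, which implies the same bound for some fixed instance.

### C.1 Proof of Theorem 3(a)

Set $D=\lceil\sqrt H/L\rceil$ and $\epsilon=1/(4\sqrt{\max\{H,K\}})$. Translate $\mathcal S$ so that it contains all integers of absolute value at most $(2H+1)D$.

The actions are $a=\pm1$, and any further actions duplicate these. Let $f(s,a)$ be $as$ clipped to $[-2HD,2HD]$. The disturbance at step $h$ is $D\omega_h$, where $\omega_h\in\{\pm1\}$ has mean $\theta_h\epsilon$. The $\theta_h$ are independent uniform signs. Subtracting $D$ from $f$ and adding it to the disturbance puts this system in the form of Section 3.

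The initial state is $(H+1)D$, and the reward is
$$r(s)=\phi\big(|s|/D-H-1\big),\qquad\phi(x)=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{x}{22\sqrt H}\Big).$$
Each $f(\cdot,a)$ is $1$-Lipschitz. By backward induction, $V_h^\star$ has Lipschitz constant at most $H/(22\sqrt HD)\le L$.

For $h\le H$, every reachable state satisfies $2D\le|s_h|\le2HD$. Thus $X_h=|s_h|/D-H-1$ obeys
$$X_1=0,\qquad X_{h+1}=X_h+\sigma_h\omega_h,$$
where the learner chooses $\sigma_h=\operatorname{sign}(a_hs_h)$.

Let $Y_j$ be a sum of $j$ independent signs of mean $\epsilon$. Since $\phi$ is nondecreasing, backward induction shows that $\sigma_h=\theta_h$ is optimal, with value
$$v_h(x)=\sum_{j=0}^{H-h}\mathbb E\phi(x+Y_j).$$
The opposite sign has gap $\epsilon\,[v_{h+1}(X_h+1)-v_{h+1}(X_h-1)]$.

Given $\theta$, each of $X_h$ and $Y_j$ is a martingale term of variance at most $H$ plus a drift of size at most $H\epsilon\le\sqrt H$. By Chebyshev's inequality, each exceeds $5\sqrt H$ in absolute value with probability at most $1/16$. The function $\phi$ is linear on $[-11\sqrt H,11\sqrt H]$. So when $|X_h|\le5\sqrt H$, the wrong sign has gap at least
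$$\epsilon(H-h)\cdot\frac{15}{16}\cdot\frac1{11\sqrt H}\ge\frac{\epsilon(H-h)}{12\sqrt H}.$$

When it chooses $\sigma_h$, the learner has seen fewer than $K$ disturbances whose law depends on $\theta_h$. The Kullback–Leibler divergence between its observations under $\theta_h=1$ and $\theta_h=-1$ is at most $3K\epsilon^2\le3/16$. Pinsker's inequality gives
$$\Pr(\sigma_h\ne\theta_h)\ge\tfrac12\big(1-\sqrt{3/32}\big)\ge\tfrac5{16}.$$
Hence, with probability at least $1/4$, the sign is wrong and $|X_h|\le5\sqrt H$. It follows that
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K4\sum_{h=1}^H\frac{\epsilon(H-h)}{12\sqrt H}\ge\frac{K\epsilon H^{3/2}}{192}=\frac{\min\{T,\sqrt{H^2T}\}}{768}.\qquad∎$$

### C.2 Proof of Theorem 3(b)

Let $\mathcal S=\{0,\dots,S-1\}$, $M=\lfloor S/(2\zeta)\rfloor\ge S/(4\zeta)$, and $L'=\min\{L,1/\zeta\}$. Call $\lfloor s/(2\zeta)\rfloor$ the block of $s$. Give each block an independent, uniformly random good action.

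Set $f(s,a)=\zeta$ if $a$ is good for the block of $s$, and $f(s,a)=0$ otherwise. Set $\hat f\equiv\zeta/2$. Initial states and disturbances are uniform on $\{0,2\zeta,\dots,2\zeta(M-1)\}$. The reward is $r(s)=L'\operatorname{dist}(s,2\zeta\mathbb Z)\in[0,1]$.

Then $V_h^\star(s)=r(s)+(H-h)L'\zeta$, so (2) holds. For $h<H$, every action other than the good one has gap $L'\zeta$.

The visited blocks are i.i.d. uniform, whatever the learner does. Fix a time. Condition on the entire block sequence, the learner's random seed, and the good actions of all blocks except the current one. Suppose this is the $N$th visit to the current block.

Until the learner first plays that block's good action, its history agrees with the run in which the block has no good action. That run tries at most $N$ actions in these visits. The current action is therefore good with conditional probability at most $N/A$.

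Since $\mathbb EN\le1+T/M$, the action is good with probability at most $1/A+4\zeta T/(SA)$. Summing the gaps over the $(H-1)K$ steps with $h<H$ proves the claim. ∎

### C.3 Proof of Theorem 4

UCB-f initializes its tables at $H$ and acts greedily with respect to $Q_h^k$. It updates every pair by
$$Q_h^{k+1}(s,a)=(1-\alpha_k)Q_h^k(s,a)+\alpha_k\big[r_h(s,a)+V_{h+1}^k(\hat f(s,a)+\hat w_h^k)+b_k\big].$$
Here $V_h^k=\min\{H,\max_aQ_h^k(\cdot,a)\}$ and $\alpha_k=(H+1)/(H+k)$. The bonuses are deterministic and satisfy $b_k\to L\zeta$.

The weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ sum to one over $i\le t$. Both $\max_i\alpha_t^i$ and $\sum_i(\alpha_t^i)^2$ are at most $2H/t$ (Jin et al. 2018, Lemma 4.1). In particular, averaging with these weights preserves limits.

Take zero disturbances, $\mu$ uniform on $\{2,3\}$, and $\gamma=LH/4$. Define the instance by the following table.

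| State and action | $f$ | $\hat f$ | Reward |
|---|---|---|---|
| $s\in\{1,2\}$, any $a$ | 2 | 2 | $\gamma$ |
| $s=3$, $a=1$ | 2 | 2 | $\gamma$ |
| $s=3$, $a=2$ | 3 | 4 | $0$ |
| $s\in\{4,5\}$, any $a$ | 6 | 5 | $\gamma+L$ |
| $s=6$, any $a$ | 6 | 6 | $\gamma$ |

Then $V_h^\star(s)=(H+1-h)\gamma+L\,\mathbf 1\{s\in\{4,5\}\}$, so (2) holds with $\zeta=2$.

Real trajectories visit only states $2$ and $3$. All residuals lie in $\{-1,0\}$, and they equal $0$ in episodes that start at $2$. The sets $\{1,2\}$ and $\{4,5\}$ are therefore closed under simulated transitions.

By induction on $k$, the function $V_h^k$ takes a common deterministic value $u_h^k$ on $\{1,2\}$ and a common deterministic value $v_h^k\ge u_h^k$ on $\{4,5\}$. Also $Q_h^k(3,1)=Q_h^k(2,1)$, so $V_h^k(3)\ge u_h^k$. Since $\gamma+3L\le1$, truncation at $H$ does not affect the limits. Backward induction on $h$ gives
$$u_h^k\to(H+1-h)(\gamma+2L),\qquad v_h^k\to(H+1-h)(\gamma+3L).$$

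Unroll the update, and discard the nonnegative continuation differences from episodes that start at $3$:
$$Q_h^{t+1}(3,2)-Q_h^{t+1}(3,1)\ge-\gamma+\sum_{i\le t}\alpha_t^i\,\mathbf 1\{s_1^i=2\}\,(v_{h+1}^i-u_{h+1}^i).$$
By Hoeffding's inequality and the Borel–Cantelli lemma, $\sum_i\alpha_t^i\mathbf 1\{s_1^i=2\}\to1/2$ almost surely. The right side thus converges to $L(H-h)/2-LH/4$, which is positive for $h<H/2$.

Eventually, every episode that starts at $3$ plays action $2$ at all steps $h<H/2$. There are at least $H/4$ such steps, and each has gap $\gamma$. These episodes have limiting frequency $1/2$. Therefore $\liminf\mathrm{Regret}(K)/T\ge\gamma/8=L\zeta H/64$. ∎

## Appendix D: Proof of Theorem 6

Differences between values of $f$ are integers, so they can be recovered exactly by rounding differences of sample means. After that, the disturbances can be pooled.

### D.1 Algorithm

Set
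$$\ell=\log(14S^2AT^2),\qquad m=\lceil8W^2\ell\rceil,\qquad\eta=\frac1{2\sqrt{H\max\{H,K\}}},$$
and define $g$ by (4).

Each triple $z=(s,a,h)$ stores the successors from its first $m$ visits in a private list. It is then *calibrated*, and $\bar y_z$ denotes the mean of that list. Let $z_h^0$ be the first triple calibrated at step $h$, and let $d_z$ be the integer nearest to $\bar y_z-\bar y_{z_h^0}$. Every later visit to $z$ adds $s_{h+1}-d_z$ to a pool shared by all triples at step $h$.

Before each episode, assign to every triple an empirical operator $\hat{\mathbb P}_h$ and a bonus $b$. In both cases below, $N$ is the size of the list used.

- An uncalibrated triple uses its private list and $b=H\sqrt{\ell/N}$.
- A calibrated triple uses the pool shifted by $d_z$ and $b=\ell/(\eta N)$.

Working backward from $\bar V_{H+1}=0$, compute
$$\bar Q_h=\min\{H,\ r_h+\hat{\mathbb P}_h\bar V_{h+1}+b\},\qquad\bar V_h=\max_a\bar Q_h(\cdot,a),$$
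with $\bar Q_h=H$ when $N=0$. Play the greedy policy $\pi$.

### D.2 Concentration

The list that receives an observation is determined before the disturbance is drawn. We may therefore generate the disturbances from independent i.i.d. sequences, one for each of the at most $2SAH$ lists.

By Hoeffding's inequality, $|\bar y_z-f(s,a)-\mathbb EW_h|<1/4$ for every calibrated triple, except with probability $2SAHe^{-\ell}$. On this event, $d_z$ is exactly the difference between the values of $f$ at $z$ and $z_h^0$. Every sample used for $(s,a,h)$ then equals $f(s,a)+w$, where $w$ runs over a prefix of one of the i.i.d. sequences. Let $\hat\nu$ be the empirical law of that prefix.

Apply Hoeffding's inequality, (5), and the usual Bernstein inequality. Take a union bound over lists, lengths $N\le K$, values of $f$, and the $W+1\le S$ values of $w$. Except with further probability $12S^2ATe^{-\ell}$, whenever $N\ge1$,
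$$|(\hat{\mathbb P}_h-\mathbb P_h)g(V_{h+1}^\star)|\le\eta\mathbb V_hV_{h+1}^\star+b, \tag{13}$$
$$|\hat\nu(w)-\nu_h(w)|\le\sqrt{2\nu_h(w)\ell/N}+\ell/N.$$
The total failure probability is at most $1/T$.

Let $U:\mathcal S\to[0,H]$ be arbitrary. Center $U$ at its mean, and apply the last bound and the Cauchy–Schwarz inequality:
$$(\hat{\mathbb P}_h-\mathbb P_h)U\le\sqrt{\frac{2(W+1)\ell\,\mathbb V_hU}{N}}+\frac{(W+1)H\ell}N\le\frac{\mathbb V_hU}{4H}+\frac{6HW\ell}N. \tag{14}$$

### D.3 Suboptimality in One Episode

Fix a history for which (13) and (14) hold. By (13) and Lemma 2, we have $r_h+\hat{\mathbb P}_hg(V_{h+1}^\star)+b\ge g(Q_h^\star)$ whenever $N\ge1$. Backward induction gives $\bar V_h\ge g(V_h^\star)$. Thus $U_h:=\bar V_h-g(V_h^\star)$ takes values in $[0,H]$.

Evaluate all quantities at $(s,\pi_h(s))$. Put $c_h=2b+6HW\ell/N$ if $N\ge1$, and $c_h=H$ otherwise. Define
$$\xi_h=c_h+\eta\mathbb V_hV_{h+1}^\star+\frac{\mathbb V_hU_{h+1}}{4H}.$$
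Writing $\bar V_{h+1}=g(V_{h+1}^\star)+U_{h+1}$ and applying (13) and (14), we obtain
$$\bar V_h\le r_h+\mathbb P_h\bar V_{h+1}+\xi_h. \tag{15}$$
This also holds trivially when $N=0$.

Let $\mathbb E_\pi$ denote expectation over a fresh episode from $s_1$, and set $X=\mathbb E_\pi\sum_h\xi_h$. Telescoping (15) and using Lemma 2(2) gives
$$(V_1^\star-V_1^\pi)(s_1)\le\eta H^2+X. \tag{16}$$

To bound $X$, consider any functions $F_h:\mathcal S\to[0,H]$ with $F_{H+1}=0$. Shifting the index in the sum of second moments gives
$$\mathbb E_\pi\sum_h\mathbb V_hF_{h+1}\le\mathbb E_\pi\sum_h\big[F_h^2-(\mathbb P_hF_{h+1})^2\big]\le2H\,\mathbb E_\pi\sum_h(F_h-\mathbb P_hF_{h+1})_+. \tag{17}$$
For $F=V^\star$, the differences on the right are nonnegative and telescope. Hence $\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}^\star\le2H^2$.

For $F=U$, we use $V_h^\star\ge r_h+\mathbb P_hV_{h+1}^\star$. By Lemma 2,
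$$g(V_h^\star)\ge(1-2\eta H)r_h+\mathbb P_hg(V_{h+1}^\star)-\eta\mathbb V_hV_{h+1}^\star.$$
Subtracting this from (15) yields
$$U_h-\mathbb P_hU_{h+1}\le\xi_h+2\eta H+\eta\mathbb V_hV_{h+1}^\star.$$
By (17), $\mathbb E_\pi\sum_h\mathbb V_hU_{h+1}\le2H(X+4\eta H^2)$. Substituting both variance bounds into the definition of $X$ gives
$$X\le\mathbb E_\pi\sum_hc_h+4\eta H^2+X/2.$$
Together with (16), this proves
$$(V_1^\star-V_1^\pi)(s_1)\le9\eta H^2+2\,\mathbb E_\pi\sum_hc_h.$$

### D.4 Summing over Episodes

The failure event contributes at most $1$ to the expected regret. Since the costs $c_h^k$ are nonnegative,
$$\mathbb E\,\mathrm{Regret}(K)\le1+9\eta H^2K+2\,\mathbb E\sum_{k,h}c_h^k.$$
Each visit adds one element to the list that determined its cost. On every sample path, one private list therefore contributes at most
$$H+4H\sqrt{m\ell}+6HW\ell(1+\log K)=\mathcal O(HW\ell^2).$$
One pool contributes at most $H+(2\ell/\eta+6HW\ell)(1+\log K)$.

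There are $SAH$ private lists and $H$ pools. Finally, $\eta H^2K\le\sqrt{H^3K}$ and $H/\eta\le2\sqrt{H^3K}+2H^2$. We conclude that
$$\mathbb E\,\mathrm{Regret}(K)=\mathcal O\big(\ell^2(\sqrt{H^2T}+H^2SAW)\big).\qquad∎$$
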